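# A SHORT PROOF, AND A CORRECTION, OF THE REES–WATHEN EIGENVALUE BOUNDS FOR THE INEXACT UZAWA SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rees and Wathen state bounds for the eigenvalues of a saddle point matrix under a block lower-triangular splitting: two intervals for the real eigenvalues, and a sector of an annulus for the others. The inner radius of that annulus is incorrect, as a $3\times3$ example shows, so their theorem cannot be proved exactly as stated. We derive all of its other assertions from two scalar identities. The real intervals need the condition, implicit in their setting, that the upper spectral equivalence constant of the leading block is at least one. The same identities give a replacement for the inner radius. Under the same condition, the corrected bounds describe exactly which non-real numbers can be eigenvalues, and the original convergence criterion remains valid.

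## 1. Introduction.

Suppose that a saddle point system, such as a discrete Stokes problem, is to be solved by the inexact Uzawa iteration. Convergence is governed by the eigenvalues $\lambda$ of

$$
\underbrace{\begin{bmatrix} K & B^T\\ B&0\end{bmatrix}}_{\mathcal K}\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}
=\lambda\underbrace{\begin{bmatrix}K_0&0\\ B&-Q_0\end{bmatrix}}_{\mathcal M}\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}. \tag{1.1}
$$

Here $K,K_0\in\mathbb R^{n\times n}$ and $Q_0\in\mathbb R^{m\times m}$ are symmetric positive definite, and $B\in\mathbb R^{m\times n}$. The quality of $K_0$ and $Q_0$ is measured by positive constants such that

$$
\upsilon\le\frac{\mathbf x^*K\mathbf x}{\mathbf x^*K_0\mathbf x}\le\Upsilon,\qquad
\psi\le\frac{\mathbf y^*BK^{-1}B^T\mathbf y}{\mathbf y^*Q_0\mathbf y}\le\Psi \tag{1.2}
$$

for all nonzero $\mathbf x$ and $\mathbf y$. It makes no difference whether these vectors are real or complex.

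In their work on preconditioners for Stokes control, Rees and Wathen [7, Theorem 2.1] make three assertions about (1.1). Put

$$
\lambda_-=\frac{(1+\psi)\Upsilon-\sqrt{(1+\psi)^2\Upsilon^2-4\psi\Upsilon}}2,\qquad
\lambda_+=\frac{(1+\Psi)\Upsilon+\sqrt{(1+\Psi)^2\Upsilon^2-4\Psi\Upsilon}}2 .
$$

The first assertion is that a real eigenvalue satisfies

$$
\lambda_-\le\lambda\le\lambda_+\qquad\text{or}\qquad \upsilon\le\lambda\le\Upsilon. \tag{1.3}
$$

The second is that a non-real eigenvalue $\lambda=re^{i\theta}$, $|\theta|<\pi$, satisfies

$$
r\le\sqrt\Psi,\qquad |\theta|\le\tan^{-1}\sqrt{\upsilon^{-1}-1}. \tag{1.4}
$$

The third is that a non-real eigenvalue also satisfies

$$
r\ge\sqrt{\upsilon\psi}. \tag{1.5}
$$

They take $K-K_0$ to be positive definite or indefinite. Hence $\Upsilon\ge1$ in their setting, although the statement of their theorem omits this.

Our aim is a simpler proof. We prove (1.3) whenever $\Upsilon\ge1$, and (1.4) with no restriction. **We do not prove (1.5) in general, because it is false.** We prove it when $\Upsilon\le1$ or $B$ is square, and we give a replacement that always holds and is best possible for $\Upsilon\ge1$.

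The whole proof is in Sections 2.1–2.3, and Section 2.4 recovers the convergence criterion of [7]. Section 3 contains the counterexamples and the proof of sharpness.

## 2. Eigenvalue bounds.

The problem (1.1) has a large literature, and we mention the work closest to ours. When $K-K_0$ is positive definite the spectrum is real, and the endpoints $\lambda_\pm$ appear in Zulehner [9, Theorem 4.1] and Rees and Stoll [6, Theorem 3.1]. Rees and Wathen [7] take their real bounds from those results. For the non-real eigenvalues they solve a quadratic equation, separate cases by its discriminant, and maximize the argument of a root by differentiation.

The disc $|\lambda-1|^2\le1-\upsilon$ for non-real eigenvalues goes back to Simoncini [8], who treats the transposed splitting. The way we obtain it, by testing with the eigenvector and taking imaginary parts, is standard; see [1, Theorem 5] and [4, Theorem 2.4] for recent uses. Bergamaschi [2] treats real eigenvalues outside $[\upsilon,\Upsilon]$ through the definiteness of $\lambda K_0-K$ and a lemma on its inverse; see also [3, Section 2.2], where the constants refer to $BK_0^{-1}B^T$. We borrow the use of this definiteness. Notay [5] gives a general analysis of both real and non-real eigenvalues for several block preconditioners. We have not made a line-by-line comparison with [2, 5, 8], and we claim no priority for the individual inequalities below.

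The simplification here is to pair the standard identity with a second one, which expresses the Schur complement quotient in (1.2) using the same weights. Both kinds of eigenvalue can be read off from this pair. The argument needs no symmetrization, resolvent, differentiation or earlier eigenvalue bound, and the cases $B\mathbf x=0$, $\mathbf y=0$ and $\lambda\in\{0,1\}$ need no separate treatment.

### 2.1. Two identities.

Choose a real matrix $W$ such that $W^TK_0W=I$ and $W^TKW$ is diagonal. Replacing $K,K_0,B$ by $W^TKW,I,BW$ changes neither the eigenvalues nor (1.2). We may therefore assume that

$$
K_0=I,\qquad K=\operatorname{diag}(\kappa_1,\dots,\kappa_n),\qquad \upsilon\le\kappa_j\le\Upsilon .
$$

Then (1.1) reads

$$
B^T\mathbf y=(\lambda I-K)\mathbf x,\qquad \lambda Q_0\mathbf y=(\lambda-1)B\mathbf x. \tag{2.1}
$$

Since $\psi>0$, the matrix $B^T$ is injective, so an eigenvector has $\mathbf x\neq0$. Scale it so that the weights $t_j=|x_j|^2$ sum to one, and put $q=\mathbf y^*Q_0\mathbf y$.

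The second equation in (2.1) gives $\lambda q=(\lambda-1)(B^T\mathbf y)^*\mathbf x$. By (1.2), we also have $\sigma q=(B^T\mathbf y)^*K^{-1}(B^T\mathbf y)$ for some $\sigma\in[\psi,\Psi]$. Substituting the first equation in (2.1) into both, we obtain

$$
\lambda q=(\lambda-1)\sum_j t_j(\bar\lambda-\kappa_j), \tag{2.2}
$$

$$
\sigma q=\sum_j t_j\frac{|\lambda-\kappa_j|^2}{\kappa_j}. \tag{2.3}
$$

### 2.2. Real eigenvalues.

Let $\lambda$ be real and outside $[\upsilon,\Upsilon]$. Subtracting $\sigma$ times (2.2) from $\lambda$ times (2.3) gives

$$
0=\sum_j t_j(\lambda-\kappa_j)\left[\frac{\lambda^2}{\kappa_j}-\lambda+\sigma(1-\lambda)\right].
$$

The factors $\lambda-\kappa_j$ are all positive or all negative, so the square brackets cannot all be positive. As $\kappa_j\le\Upsilon$, it follows that $f_\sigma(\lambda)\le0$, where

$$
f_s(z):=\frac{z^2}{\Upsilon}-z+s(1-z).
$$

From the sign of $1-\lambda$ we conclude that

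$$
f_\psi(\lambda)\le0\ \text{ if }\lambda\le1,\qquad f_\Psi(\lambda)\le0\ \text{ if }\lambda\ge1. \tag{2.4}
$$

If $\Upsilon\ge1$, then $f_s(1)\le0$, so $f_s$ has real roots and $1$ lies between them. The smaller root of $f_\psi$ is $\lambda_-$, and the larger root of $f_\Psi$ is $\lambda_+$. Thus (2.4) places $\lambda$ in $[\lambda_-,1]\cup[1,\lambda_+]$, which proves (1.3).

### 2.3. Non-real eigenvalues.

Now let $\lambda=re^{i\theta}$ be non-real, and write

$$
d=|\lambda-1|>0,\qquad \kappa=\sum_jt_j\kappa_j,\qquad h=\sum_jt_j/\kappa_j .
$$

Identity (2.2) says that $\lambda q=d^2+(\lambda-1)(1-\kappa)$. Its imaginary part gives $q=1-\kappa$, and what remains is $q=d^2$. Hence $2r\cos\theta=r^2+1-d^2=r^2+\kappa$. The right-hand side of (2.3) is $r^2h-2r\cos\theta+\kappa$, so the two identities become

$$
d^2=1-\kappa,\qquad \sigma d^2=r^2(h-1). \tag{2.5}
$$

The function $1/z$ is convex, and so lies below its chord on $[\upsilon,\Upsilon]$. As in the usual proof of the Kantorovich inequality, these two facts give

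$$
\frac1\kappa\le h\le\frac{\upsilon+\Upsilon-\kappa}{\upsilon\Upsilon}. \tag{2.6}
$$

Inserting $\kappa\ge\upsilon$ and the two halves of (2.6) into (2.5) yields, in turn,

$$
d^2\le1-\upsilon,\qquad r^2\le\Psi(1-d^2),\qquad
\upsilon\Upsilon\psi\,d^2\le r^2\bigl(d^2+(1-\upsilon)(\Upsilon-1)\bigr). \tag{2.7}
$$

In particular $r\le\sqrt\Psi$. Moreover,

$$
\cos\theta=\frac{r^2+\kappa}{2r}\ge\sqrt\kappa\ge\sqrt\upsilon,
$$

which is the angle bound in (1.4). This completes the proof of our main result.

**THEOREM 2.1.** *Let $K$, $K_0$ and $Q_0$ be symmetric positive definite, let (1.2) hold with positive constants, and let $\lambda$ be an eigenvalue of (1.1).*

*(i) If $\lambda$ is real, then it lies in $[\upsilon,\Upsilon]$ or satisfies (2.4). In particular, (1.3) holds if $\Upsilon\ge1$.*

*(ii) If $\lambda=re^{i\theta}$ is not real, then (1.4) holds, and so does (2.7) with $d=|\lambda-1|$.*

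The last inequality in (2.7) is our replacement for (1.5). The original bound is recovered in two cases.

- If $\Upsilon\le1$, then (1.2) also holds with $\Upsilon=1$, and that inequality becomes $\upsilon\psi\le r^2$.
- If $B$ is square, then $K^{-1}B^TQ_0^{-1}B$ and $Q_0^{-1}BK^{-1}B^T$ have the same eigenvalues. Hence (2.1) and $q=d^2$ give $r^2=\mathbf x^*B^TQ_0^{-1}B\mathbf x\ge\psi\kappa\ge\upsilon\psi$.

For enclosed flow, $B^T$ has a kernel consisting of the constant pressures, and the second part of (1.2) is assumed only on its $Q_0$-orthogonal complement. If $\lambda\ne0$, the second equation in (2.1) puts $\mathbf y$ in that complement. The proof then applies unchanged to every nonzero eigenvalue.

### 2.4. Convergence of the simple iteration.

Let $\upsilon\le1\le\Upsilon$. By (2.7), the non-real eigenvalues lie within distance $\sqrt{1-\upsilon}$ of $1$. For the eigenvalues in $[\upsilon,\Upsilon]$, note that $1-\upsilon\le\sqrt{1-\upsilon}$, and that $\Upsilon\le\lambda_+$ because $f_\Psi(\Upsilon)=\Psi(1-\Upsilon)\le0$. All other eigenvalues lie in $[\lambda_-,\lambda_+]$. This bounds the spectral radius $\rho$ of the iteration matrix.

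**COROLLARY 2.2.** *Under the hypotheses of Theorem 2.1, if $\upsilon\le1\le\Upsilon$ then*

$$
\rho(I-\mathcal M^{-1}\mathcal K)\le\max\left\{\sqrt{1-\upsilon},\ 1-\lambda_-,\ \lambda_+-1\right\}.
$$

The number $\xi$ in [7, Corollary 2.2] is a maximum of six terms. These include $1-\lambda_-$, $\lambda_+-1$ and the square root of

$$
1+\Psi-2\sqrt{\Psi\upsilon}=(1-\upsilon)+(\sqrt\Psi-\sqrt\upsilon)^2 .
$$

Our bound is therefore at most $\xi$, and the criterion $\xi<1$ guarantees convergence despite the failure of (1.5). If $\upsilon>1$, then (2.7) shows that all eigenvalues are real, and the corollary holds with its first term omitted.

## 3. Examples and sharpness.

We first show that (1.5) fails when $K-K_0$ is indefinite, which is the case it was intended for.

**EXAMPLE 3.1.** *Let*

$$
K=\begin{bmatrix}1&0\\0&3\end{bmatrix},\qquad K_0=2I,\qquad B=\begin{bmatrix}1&1\end{bmatrix},\qquad Q_0=\tfrac23 .
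$$

Here $BK^{-1}B^T=4/3$, so (1.2) holds with $\upsilon=1/2$, $\Upsilon=3/2$ and $\psi=\Psi=2$. We have

$$
\det(\mathcal K-\lambda\mathcal M)=\tfrac23\lambda(1-2\lambda)(3-2\lambda)-4(1-\lambda)^2=\tfrac23(\lambda-2)(4\lambda^2-6\lambda+3).
$$

The eigenvalues $(3\pm i\sqrt3)/4$ have $r^2=3/4$, whereas $\upsilon\psi=1$. Thus (1.5) is false. The last inequality in (2.7) holds with equality.

The step that fails in [7] is the derivation of their (2.8), which uses $\psi$ as a lower bound for $\mathbf x^*B^TQ_0^{-1}B\mathbf x/\mathbf x^*K\mathbf x$. This does not follow from (1.2) when $B$ has a kernel, even if $B\mathbf x\ne0$. For the non-real eigenvalues of Example 3.1 the quotient equals $1$, while $\psi=2$.

The next example shows that the condition $\Upsilon\ge1$ cannot be dropped from (1.3).

**EXAMPLE 3.2.** *Let $n=m=2$, $K=3I$, $K_0=4I$, $B=I$ and $Q_0=\operatorname{diag}(1/9,1/12)$.*

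Now $\upsilon=\Upsilon=3/4$, $\psi=3$ and $\Psi=4$, so $\lambda_-=3/2$. The problem decouples, and its second component gives $4\lambda^2-15\lambda+12=0$. The root $(15-\sqrt{33})/8\approx1.157$ lies in neither interval of (1.3).

We turn to sharpness. For $n=m=1$, $K=\Upsilon$, $K_0=B=1$ and $Q_0=1/(s\Upsilon)$, the eigenvalues are the roots of $f_s$. Taking $s=\psi$ and $s=\Psi$ shows that $\lambda_-$ and $\lambda_+$ are attained when $\Upsilon\ge1$.

For the non-real eigenvalues we reverse the argument of Section 2.3. Let $\upsilon<1\le\Upsilon$, and let $\lambda$ be any non-real number satisfying (2.7). Put $\kappa=1-d^2\in[\upsilon,1)$ and $(\kappa_1,\kappa_2,\kappa_3)=(\upsilon,\kappa,\Upsilon)$. Move the weights $(t_1,t_2,t_3)$ along the segment

$$
\text{from}\quad(0,1,0)\quad\text{to}\quad\left(\frac{\Upsilon-\kappa}{\Upsilon-\upsilon},\ 0,\ \frac{\kappa-\upsilon}{\Upsilon-\upsilon}\right).
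$$

The mean $\sum_jt_j\kappa_j$ stays equal to $\kappa$, while $h=\sum_j t_j/\kappa_j$ runs from the lower to the upper bound in (2.6). By (2.7), the number $\sigma:=r^2(h-1)/d^2$ is at most $\Psi$ at the start and at least $\psi$ at the end. We can therefore fix weights for which $\sigma\in[\psi,\Psi]$. Define

$$
K_0=I,\qquad K=\operatorname{diag}(\kappa_1,\kappa_2,\kappa_3),\qquad Q_0=d^2,\qquad B=[b_1\ b_2\ b_3],\quad b_j=\sqrt{t_j}\,|\lambda-\kappa_j| .
$$

Since $2\operatorname{Re}\lambda=r^2+\kappa$, we have $BK^{-1}B^T=r^2(h-1)=\sigma Q_0$, so (1.2) holds. Take $\mathbf y=1$ and $x_j=b_j/(\lambda-\kappa_j)$. The first equation in (2.1) is immediate, and the second holds because

$$
(\lambda-1)B\mathbf x=(\lambda-1)(\bar\lambda-\kappa)=d^2+(\lambda-1)d^2=\lambda Q_0\mathbf y.
$$

Together with Theorem 2.1, this gives an exact description.

**PROPOSITION 3.3.** *Fix $0<\upsilon<1\le\Upsilon$ and $0<\psi\le\Psi$. A non-real number is an eigenvalue of some problem (1.1) satisfying (1.2) if and only if it satisfies (2.7).*

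We can now determine the constants for which (1.5) survives when $\upsilon<1<\Upsilon$. Put $a=\sqrt{\upsilon\psi}$.

- If $a\le1-\sqrt{1-\upsilon}$, then every non-real eigenvalue has $r\ge1-d\ge a$.
- If $1-\sqrt{1-\upsilon}<a\le1$, all three inequalities in (2.7) are strict at the real point $\lambda=a$, because there $r^2=\upsilon\psi$ and $d^2<1-\upsilon$.
- If $a>1$, then $\Psi>1$, and all three are strict at $\lambda=1$.

In the last two cases, (2.7) holds by continuity at a nearby non-real point with $r<a$. By Proposition 3.3, that point occurs as an eigenvalue.

**COROLLARY 3.4.** *Fix $0<\upsilon<1<\Upsilon$ and $0<\psi\le\Psi$. The bound (1.5) holds for the non-real eigenvalues of every problem (1.1) satisfying (1.2) if and only if $\sqrt{\upsilon\psi}\le1-\sqrt{1-\upsilon}$.*

## 4. Conclusions.

The identities (2.2) and (2.3) suffice to locate the spectrum of (1.1). A sign argument gives the real intervals of Rees and Wathen for $\Upsilon\ge1$, and an imaginary part together with the convexity of $1/z$ gives their sector and outer radius.

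Their inner radius is false in general. For $\upsilon<1<\Upsilon$, it follows from (1.2) only when it is already implied by the disc $|\lambda-1|^2\le1-\upsilon$. The inequalities (2.7) replace it, and for $\Upsilon\ge1$ they cannot be improved using the four constants alone. The convergence criterion that Rees and Wathen draw from their theorem is unaffected.
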